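# The Limits Of Bounding Probabilities Of Causation By Merging Weak Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the Probabilities of Causation can be tightened by merging a trial with external trials that study other treatments for the same outcome. Sani, Mastakouri and Janzing showed that the mutual information between the external treatments and the outcome falsifies certain structural causal models. Here we determine the most that any method can obtain from a given amount of this information. Suppose that $d$ external trials, each randomised 1:1, carry $J$ nats in total, and that the two arms being compared each have probability at least $\rho$. We prove that merging moves the bounds by at most a constant times
$$\frac1\rho\sqrt{\frac{J\log d}{\log\log d}},$$
however many values the treatment of interest and the outcome take. Next, for small $\rho$, we construct trials that attain this rate while collapsing an interval of width almost $1/2$ to a point. The dependence on the number of trials is therefore optimal. The proof of the limit combines Maximum Entropy models with the signed hypercube matrix from Huang's proof of the sensitivity conjecture.

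## 1 Introduction

Probabilities of Causation describe whether a treatment made the difference for an individual. Since no individual is observed under two treatments, a randomised trial usually identifies them only *partially*, within the bounds of Tian and Pearl [4]. The Causal Marginal problem [2] provides further evidence: a Structural Causal Model (SCM) for a treatment $X$ and an outcome $Z$ must also agree with trials of other treatments $Y_1,\dots,Y_d$ for $Z$.

Several lines of work derive such bounds. For binary $X$ and $Z$ and one external dataset, symbolic bounds appear in [1] under a degeneracy condition, and in [3] without it. Multivalued treatments and outcomes are studied in [5, 6], and covariates observed together with $X$ and $Z$ in [7, 8]. Inequalities for the information that independent signals carry about one variable are given in [9]. These results say which models the data exclude. Our question is which models must survive, and its answer limits every method of merging at once.

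The closest work to ours is [1]. It proves $I(Y:Z)\le I(N_Z:Z)$, where $N_Z$ is the noise of the SCM $X\to Z$, and proposes information theory as the route to many treatments and large ranges. It also remarks, in its Section 6, that a dataset with little information about $Z$ says little about how $X$ acts on $Z$. To our knowledge, no such statement has been proved for many trials and arbitrary finite ranges.

We prove a quantitative version of this remark and show that it is optimal. Let $J=\sum_iI(Y_i:Z)$, let $\Delta$ be the amount by which merging tightens a bound, and let $\rho$ be the smaller probability of the two arms compared. We show that the best constant in
$$\rho\,\Delta\le\kappa(d)\sqrt J\qquad\text{is}\qquad \kappa(d)=\Theta\Big(\sqrt{\log d/\log\log d}\Big).$$
Treating the trials one at a time gives only $\kappa(d)=O(\sqrt d)$. On the other hand, $\kappa(d)$ is unbounded, so many trials can achieve identification with a vanishing fraction of the information that a single trial needs.

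Section 2 fixes the setting, and Section 3 examines a single weak trial. Section 4 develops information inequalities for Maximum Entropy (MaxEnt) models. Section 5 states the limit and the matching construction, and Section 6 discusses their scope. The Appendix contains the proofs.

## 2 Preliminaries

Let $X$ and $Z$ have finite ranges $\mathcal X$ and $\mathcal Z$, with $\mathbb P(x)>0$ for every arm $x$. The external treatments $Y=(Y_1,\dots,Y_d)$ are uniform on $\{-1,1\}^d$. A joint SCM has the form $Z=f(X,Y,N)$, with $X,Y,N$ independent, and $Z_x=f(x,Y,N)$.

We observe only the marginals $\mathbb P(X,Z)$ and $\mathbb P(Y_i,Z)$ of some such model. An SCM, or a kernel $Q(z\mid x,y)$, is *compatible* if it reproduces these marginals.

For arms $x\ne x'$ and an outcome $z$, the Probability of Necessity and Sufficiency is
$$PNS=\mathbb P(Z_x=z,\ Z_{x'}\ne z).$$
Writing $p_x=\mathbb P(z\mid x)$, the sharp bounds from $\mathbb P(X,Z)$ alone are [4]
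$$LB_0=\max(0,p_x-p_{x'}),\qquad UB_0=\min(p_x,1-p_{x'}).$$
Let $LB_1$ and $UB_1$ be the minimum and maximum of PNS over all compatible SCMs. No valid method can report an interval narrower than $[LB_1,UB_1]$.

**Definition 1 (gain from merging).** Set
$$\Delta=\max(LB_1-LB_0,\ UB_0-UB_1),\qquad \rho=\min(\mathbb P(x),\mathbb P(x')),\qquad J=\sum_{i=1}^dI(Y_i:Z).$$
We denote by $\kappa(d)$ the least constant such that $\rho\Delta\le\kappa(d)\sqrt J$ in every instance with $d$ external trials.

Logarithms are natural unless a base is shown. Let $\mu(z)=\mathbb E[Y\mid Z=z]$. The expansion $I(Y_i:Z)=\sum_{j\ge1}\mathbb E[\mu_i(Z)^{2j}]/(2j(2j-1))$ gives
$$\tfrac12\,\mathbb E[\mu_i(Z)^2]\le I(Y_i:Z)\le\mathbb E[\mu_i(Z)^2].\tag{1}$$

For a function $h$ on the cube, $\partial_ih$ is half the difference between its values at $y_i=1$ and $y_i=-1$, and
$$M(h)=\Big(\sum_i\big(\mathbb E|\partial_ih(Y)|\big)^2\Big)^{1/2}.$$
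The noisy copy $Y^\tau$ keeps each coordinate of $Y$ independently with probability $\tau$ and resamples it otherwise. Fourier coefficients are written $\hat h(S)$, as in [16].

## 3 Counterfactuals And Weak Trials

Two elementary lemmas connect kernels with counterfactuals. For a compatible kernel, let
$$D_{x,z}=\mathbb E\big|Q(z\mid x,Y)-\mathbb P(z\mid x)\big|.$$
The first lemma applies the stratified bounds of [7] to the unobserved vector $Y$.

**Lemma 1 (relating kernels to PNS).** *Every compatible kernel satisfies $\Delta\le\frac12(D_{x,z}+D_{x',z})$.*

The second is the uniqueness argument known for threshold functions and additive sets [10, 11], written for SCMs.

**Lemma 2 (identification by scores).** *Suppose the data come from a model $Z=f(X,Y)$, and let $\mathcal Z_x$ be the support of $\mathbb P(Z\mid x)$. Suppose there are numbers $a(x,z)$ and vectors $c_z\in\mathbb R^d$ such that $f(x,y)$ is always the unique maximiser of $a(x,z)+\langle c_z,y\rangle$ over $z\in\mathcal Z_x$. Then $Z_x=f(x,Y)$ almost surely, for every $x$, in every compatible SCM.*

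**Example 1 (binary variables).** Let $X$ and $Z$ be independent fair bits, and let $\mathbb P(Z=1\mid Y_1=\pm1)=(1\pm\delta)/2$, so that $J\le\delta^2$. The information inequality of [1], with Lemma 4 there, gives $PNS\le\frac12-J/(2\log2)$. Theorem 1 of [3] gives $PNS\le\frac12-\delta/2$. Thus a gain of order $J$ can be improved to one of order $\sqrt J$.

**Example 2 (a ladder of doses).** For $k\ge3$, let $\mathbb P(x)=\frac2k\sin^2(\pi x/k)$ on $\{1,\dots,k-1\}$, and let $Z=X+\mathbb I(Y_1=1)$. Lemma 2 applies with $a=0$ and $c_z=z$, so the entire SCM is identified. For $x'=z=x+1$, the interval $[0,\frac12]$ collapses to $PNS=\frac12$.

Yet the external trial is very weak. With $r_x=\sqrt{2/k}\,\sin(\pi x/k)$, inequality (1) gives
$$J\le\sum_{z=1}^k\frac{(r_z^2-r_{z-1}^2)^2}{2(r_z^2+r_{z-1}^2)}\le\sum_{z=1}^k(r_z-r_{z-1})^2=2-2\cos\frac\pi k\le\frac{\pi^2}{k^2}.$$

So $J$ alone cannot limit the gain. The middle arms of Example 2 have $\rho\sim2/k$, which shows that the factor $1/\rho$ is needed. It remains to determine the role of $d$.

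## 4 Information Theoretic Limits For MaxEnt Models

By Lemma 1, we need a compatible kernel that depends little on $Y$. We take a limit of kernels maximising $H(Z\mid X,Y)$. These are *logit kernels*:
$$Q(z\mid x,y)\propto\exp\big(a(x,z)+\langle c_z,y\rangle\big).$$
By the Gumbel representation [17], such a kernel is generated by
$$Z=\arg\max_z\{A_z+\langle c_z,Y\rangle\},\qquad A_z=a(X,z)+G_z,$$
where the $G_z$ are independent standard Gumbel variables. The vector $A$ is independent of $Y$, and the vectors $c_z$ are shared by all arms.

Fix an outcome $z_0$ and write $q_x(y)=Q(z_0\mid x,y)$. Subtracting $c_{z_0}$ from every $c_z$, we may assume $c_{z_0}=0$. In this section the kernel is *generic*: for each $z\ne z_0$, the numbers $|c_{z,1}|,\dots,|c_{z,d}|$ are distinct and nonzero.

For almost every $A$, the maximiser $\zeta(y)$ is unique at every $y$. Let $K=\{y:\zeta(y)=z_0\}$, and let $\Gamma$ be the graph of cube edges joining $K$ to its complement. For a nonempty block of coordinates $B$, let $\Gamma_B$ contain the edges of $\Gamma$ with direction in $B$.

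The difficulty is that the effects of $Y$ in different arms can cancel in $\mu(z)$. We therefore look for observable statistics to which every arm contributes nonnegatively. Put $\phi_B(z_0)=0$, and for $z\neq z_0$ put
$$\phi_B(z)=\operatorname{sign}(c_{z,i})\,e_i,\qquad\text{where } i\in B\text{ maximises }|c_{z,i}|.$$
Here $e_i$ is a standard basis vector. A matching is *induced* if no other edge of the graph joins two of its endpoints.

**Lemma 3 (one coordinate per block).** *For almost every $A$ and every induced matching $\mathcal E$ of $\Gamma_B$,*
$$\sum_y\langle\phi_B(\zeta(y)),y\rangle\ge|\mathcal E|.$$

This is the central step. The statistic detects boundary edges in all directions of $B$, although $\phi_B(z)$ has only one nonzero entry. Combining about $\log d$ block sizes gives the next lemma, in which $R=\lceil\log_4d\rceil$.

**Lemma 4 (relating information to stability).** *A generic logit kernel has the following properties.*

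1. *$\sum_x\mathbb P(x)\,\mathbb E|\partial_iq_x|\le\sqrt{2I(Y_i:Z)}$ for every $i$.*
2. *There are numbers $\sigma_x\ge0$ with $\sum_x\mathbb P(x)\sigma_x\le19\sqrt{(R+1)J}$ such that*
$$\mathbb E|q_x(Y)-q_x(Y^\tau)|\le\sigma_x\arccos\tau\qquad\text{for all }\tau\in[0,1].$$

The factor $\log\log d$ arises because functions with small influences are sensitive to noise. We use a real-valued form of an argument in [14, Section 3.2].

**Lemma 5 (small influences).** *There are absolute constants $C_1,\Lambda_0>1$ with the following property. Let $q$ be a real function on the cube with $\mathbb E|q(Y)-q(Y^\tau)|\le\sigma\arccos\tau$ for all $\tau\in[0,1]$. Then for every $\Lambda\ge\Lambda_0$,*
$$\mathbb E|q-\mathbb Eq|\le\max\Big(\Lambda M(q),\ \frac{C_1\sigma}{\sqrt{\log\Lambda}}\Big).$$

## 5 Bounding The Gain From Merging

We now return to arbitrary data from the setting of Section 2. No logit form is assumed.

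**Theorem 1.** *There is an absolute constant $C$ such that every instance has a compatible kernel satisfying, for all outcomes $z$,*
$$\sum_x\mathbb P(x)D_{x,z}\le\min\Big(\sum_i\sqrt{2I(Y_i:Z)},\ \ 30\sqrt{(1+\lceil\log_4d\rceil)J}\Big),\tag{2}$$
*and, if $d\ge16$,*
$$\max_x\ \mathbb P(x)D_{x,z}\le C\sqrt{\frac{J\log d}{\log\log d}}.\tag{3}$$

Inequality (2) already shows that Example 2 has the optimal order. If a single trial forces $Y_1$ to change the outcome of every individual, then $\sum_zD_{x,z}=1$ for all $x$. Summing (2) over $k$ outcomes gives $J\ge1/(2k^2)$.

The next theorem shows that the dependence on $d$ in (3) is optimal too.

**Theorem 2.** *Let $L\ge2$, $d\ge4^{2L+1}$ and $0<\rho\le2^{-d-2}$. There is an instance with $d$ external trials, $3L+4$ arms and $L+3$ outcomes, together with two arms of probability $\rho$ and an outcome, for which*
$$LB_0=0,\qquad UB_0\ge\tfrac12-2^{-L},\qquad LB_1=UB_1=0,\qquad J\le448\,\rho^2\,\frac{\log L}{L}.$$

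In the two arms being compared, $L$ groups of external treatments, of very different sizes, each trigger their own outcome. The other arms cancel most of the resulting associations and transfer them to two further outcomes. There they add up as orthogonal vectors, which saves a factor of order $L$ in information.

**Corollary.** *For every $d$ we have $\kappa(d)\le15\sqrt{1+\lceil\log_4d\rceil}$, and as $d\to\infty$,*
$$\kappa(d)=\Theta\Big(\sqrt{\log d/\log\log d}\Big).$$
*For large $d$ and $\rho\le2^{-d-2}$, the infimum of $J$ over instances with $\Delta\ge\frac14$ is $\Theta(\rho^2\log\log d/\log d)$.*

## 6 Discussion

**Connection to information theoretic falsification.** The quantity $J$ can be computed from the external trials separately. If $J$ is much smaller than $\rho^2\log\log d/\log d$, then neither further entropy inequalities nor the full linear program can improve appreciably on the Tian–Pearl bounds. We have not optimised the constants, and all statements concern exact marginals.

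**Other counterfactuals.** The Probability of Necessity and the Probability of Sufficiency equal $PNS/p_x$ and $PNS/(1-p_{x'})$ here, so the results transfer to them by rescaling. The proof of Lemma 1 also applies to $\mathbb P(Z_x=z,Z_{x'}=z')$. For an event that pools several outcomes, one must sum over those outcomes.

**Future work.** Theorem 1 holds for every $\rho$, whereas Theorem 2 needs $\rho$ to be exponentially small in $d$. We do not know whether the dependence on $d$ disappears when $\rho$ is fixed. Lemma 3 uses 1:1 randomisation, and the growth of $\kappa(d)$ for unbalanced or multi-arm external trials remains open.

**Conclusion.** External trials with total information $J$ can tighten the Probabilities of Causation on the scale $\sqrt J/\rho$. Spreading that information over $d$ trials can increase the gain by a factor of order $\sqrt{\log d/\log\log d}$, and by no more.

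# Appendix

## A Proofs Of Lemmas 1 And 2

**Lemma 1.** Write $q_x(y)=Q(z\mid x,y)$. For each $y$, choose any coupling of the laws $Q(\cdot\mid x,y)$, $x\in\mathcal X$. Letting $N$ list all the coupled responses gives a compatible SCM. The two extreme couplings of the events $\{Z_x=z\}$ and $\{Z_{x'}=z\}$ show that
$$LB_1\le\mathbb E(q_x-q_{x'})_+,\qquad UB_1\ge\mathbb E\min(q_x,1-q_{x'}).$$
Put $\xi=q_x-p_x$ and $\xi'=q_{x'}-p_{x'}$. Pointwise,
$$(q_x-q_{x'})_+\le LB_0+\xi_++\xi'_-,\qquad \min(q_x,1-q_{x'})\ge UB_0-\xi_--\xi'_+.$$
Since $\xi$ has mean zero, $\mathbb E\xi_\pm=D_{x,z}/2$, and likewise for $\xi'$. ∎

**Lemma 2.** The marginals determine the expected score $\mathbb E[a(X,Z)+\langle c_Z,Y\rangle]$. In any compatible SCM we have $Z\in\mathcal Z_X$, so the score of $Z$ is at most that of $f(X,Y)$. The two expectations agree, hence $Z=f(X,Y)$ almost surely. Every pair $(x,y)$ has positive probability and $N$ is independent of $(X,Y)$, so $Z_x=f(x,Y)$ almost surely. ∎

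## B Proof Of Lemma 3

Let $y^{\oplus i}$ denote $y$ with coordinate $i$ flipped. We use Huang's signed adjacency matrix [12] in the directions of $B$:
$$W(y,y^{\oplus i})=\prod_{j\in B,\ j<i}y_j\qquad(i\in B),$$
with all other entries zero. This matrix is symmetric. The two paths between opposite corners of a square have opposite signs, so $W^2=|B|\,\mathrm{Id}$.

Let $V$ be the space of real vectors $v$, indexed by the cube, such that both $v$ and $Wv$ vanish on $K$. Then $\dim V=|K^c|-\operatorname{rank}W_{K,K^c}$. The endpoints of $\mathcal E$ select a signed permutation submatrix of $W_{K,K^c}$, so
$$\dim V\le|K^c|-|\mathcal E|.\tag{4}$$

Define $\Psi(y)=\max_z(A_z+\langle c_z,y\rangle)-A_{z_0}$. This function is zero on $K$ and positive elsewhere. For all $y,w$,
$$\Psi(w)\ge\Psi(y)+\langle c_{\zeta(y)},w-y\rangle.$$

Call $y\notin K$ *bad* if $\langle\phi_B(\zeta(y)),y\rangle=-1$. For a bad $y$, write $c=c_{\zeta(y)}$, let $i\in B$ maximise $|c_i|$, and put $w=y^{\oplus i}$. Since $c_iy_i<0$,
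$$\Psi(w)\ge\Psi(y)+2|c_i|>\Psi(y),$$
$$\Psi(w^{\oplus j})\ge\Psi(y)+2|c_i|-2|c_j|>\Psi(y)\qquad(j\in B\setminus\{i\}).$$
Thus $y$ is the unique minimiser of $\Psi$ on the set $\mathcal N_y=\{w\}\cup\{w^{\oplus j}:j\in B\}$. As $\Psi(y)>0$, this set avoids $K$.

Let $\delta_w$ be the indicator vector of $w$, and define
$$v_y^\pm=\big(W\pm\sqrt{|B|}\,\mathrm{Id}\big)\delta_w.$$
These are eigenvectors of $W$ with eigenvalues $\pm\sqrt{|B|}$, and their support is exactly $\mathcal N_y$. Hence they lie in $V$.

For each sign, the vectors indexed by the bad points are linearly independent. Indeed, in a nontrivial combination, choose $y$ with the least $\Psi(y)$ among those with a nonzero coefficient. It lies in the support of no other participating vector, so the combination is nonzero at $y$.

The two eigenspaces are orthogonal. Writing $n_{\rm bad}$ for the number of bad points, we obtain $2n_{\rm bad}\le\dim V$. By (4),
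$$\sum_y\langle\phi_B(\zeta(y)),y\rangle=|K^c|-2n_{\rm bad}\ge|\mathcal E|.\qquad∎$$

## C Proof Of Lemma 4

Throughout, $q_x(y)=\mathbb E[\mathbb I_K(y)\mid X=x]$, with the expectation taken over $A$.

**Part 1.** The graph $\Gamma_{\{i\}}$ is itself a matching, with $2^d\,\mathbb E_Y|\partial_i\mathbb I_K|$ edges. Jensen's inequality, Lemma 3 and (1) give
$$\sum_x\mathbb P(x)\,\mathbb E|\partial_iq_x|\le\mathbb E|\partial_i\mathbb I_K|\le\mathbb E\langle\phi_{\{i\}}(Z),Y\rangle\le\mathbb E|\mu_i(Z)|\le\sqrt{2I(Y_i:Z)}.$$

**Part 2.** We proceed in four steps.

*Assigning edges.* Fix $A$. Delete the vertices of $\Gamma$ one at a time, always taking a vertex of largest current degree. Assign each edge to the endpoint deleted first, and let $s(y)$ count the edges assigned to $y$.

The values $s(y)$ are nonincreasing in the order of deletion. Hence the subgraph $\Gamma^{(n)}$ induced on $\{y:s(y)\le n\}$ has maximum degree at most $n$, and it has $\sum_ys(y)\mathbb I(s(y)\le n)$ edges.

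*Random blocks.* We partition the coordinates at random, as in Peres's proof of noise stability [18]. Give the coordinates independent uniform colours from a set of size $2n$, independently of everything else. Let $\Phi_n=\sum_B\phi_B$, summed over the nonempty colour classes. Each vector $\Phi_n(z)$ has at most $2n$ nonzero entries, all equal to $\pm1$.

Give each edge the colour of its direction. Keep an edge of $\Gamma^{(n)}$ if no adjacent edge of $\Gamma^{(n)}$ has the same colour. It has at most $2n-2$ adjacent edges, all in directions other than its own. It is therefore kept with probability at least $(1-\frac1{2n})^{2n-2}\ge1/e$.

Since $\Gamma^{(n)}$ is an induced subgraph, the kept edges with direction in a class $B$ form an induced matching of $\Gamma_B$. Applying Lemma 3 to every class gives
$$\mathbb E[\langle\Phi_n(Z),Y\rangle\mid A]\ge e^{-1}\,\mathbb E[s(Y)\mathbb I(s(Y)\le n)\mid A].$$

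*Combining scales.* Let $\Phi=\sum_{r=0}^R2^{-r}\Phi_{4^r}$. For $1\le s\le d$, the least $r\geq 0$ with $4^r\ge s$ satisfies $r\le R$ and $2^{-r}\ge1/(2\sqrt s)$. Hence
$$\mathbb E\langle\Phi(Z),Y\rangle\ge\frac1{2e}\,\mathbb E\sqrt{s(Y)}.$$
On the other hand, for all colourings and all $z$,
$$\|\Phi(z)\|^2\le\sum_{r,r'}2^{-r-r'}\cdot2\cdot4^{\min(r,r')}=2\sum_{r,r'}2^{-|r-r'|}\le6(R+1).$$
By Cauchy–Schwarz and (1),
$$\mathbb E\langle\Phi(Z),Y\rangle=\mathbb E\langle\Phi(Z),\mu(Z)\rangle\le\sqrt{12(R+1)J}.$$
Set $\sigma_x=\mathbb E[\sqrt{s(Y)}\mid X=x]$. Since $2e\sqrt{12}<19$, the bound on $\sum_x\mathbb P(x)\sigma_x$ follows.

*From edges to noise.* This step is a known robust form of Talagrand's inequality [13, 14], which we prove to obtain the constant. Fix $A$, and put
$$h=2\mathbb I_K-1,\qquad \theta(t)=\mathbb E[h(Y)h(Y^t)],\qquad F_i(y)=\mathbb E[\partial_ih(Y^t)\mid Y=y].$$
The Fourier expansion gives $\theta'(t)=\sum_i\mathbb E[\partial_ih(Y)F_i(Y)]$.

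Given $Y=y$, the variables $(Y_i^t-ty_i)/\sqrt{1-t^2}$ are orthonormal. Their inner products with $h(Y^t)$ are $\sqrt{1-t^2}\,F_i(y)$. Bessel's inequality yields $\sum_iF_i(y)^2\le1/(1-t^2)$.

The function $|\partial_ih|$ indicates the endpoints of the edges of $\Gamma$ in direction $i$, and $F_i$ agrees at the two ends of such an edge. We charge each edge to its assigned endpoint and apply Cauchy–Schwarz there, obtaining
$$\theta'(t)\le\frac{2\,\mathbb E_Y\sqrt{s(Y)}}{\sqrt{1-t^2}}.$$
Integrating from $\tau$ to $1$ gives
$$\mathbb E_Y|\mathbb I_K(Y)-\mathbb I_K(Y^\tau)|=\frac{1-\theta(\tau)}2\le\arccos\tau\cdot\mathbb E_Y\sqrt{s(Y)}.$$
Averaging over $A$ given $X=x$ and applying Jensen's inequality completes the proof. ∎

## D Proof Of Lemma 5

For $h:\{-1,1\}^d\to[0,1]$, let $\nu(h)=\sum_{S\ne\emptyset}2^{-|S|}\hat h(S)^2$. We use two published results.

- **Hypercontractivity** [16, Chapter 9]: $\nu(h)\le\|h\|_{3/2}^2$.
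- **The quantitative Benjamini–Kalai–Schramm theorem** of Keller and Kindler: $\nu(h)\le20\,M(h)^{1/5}$. This follows from [15, Theorem 4] at noise rate $1/2$, in the form for $[-1,1]$-valued functions stated after Lemma 5 there. Their $\mathcal W(h)$ is our $M(h)^2$.

Suppose $p=\mathbb P(h>0)\le\frac12$. The first result gives $\nu(h)\le p^{4/3}$. A geometric mean of the two bounds, with weights $\frac34$ and $\frac14$, gives $\nu(h)\le3p\,M(h)^{1/20}$. By Cauchy–Schwarz, $\operatorname{Var}h\ge(1-p)\mathbb Eh^2\ge\frac12\mathbb P(h=1)$.

For an integer $m\ge1$ and $\tau=1-1/m$, we therefore have
$$\begin{aligned}\mathbb E|h(Y)-h(Y^\tau)|&\ge\mathbb E\big(h(Y)-h(Y^\tau)\big)^2=2\sum_S(1-\tau^{|S|})\hat h(S)^2\\&\ge\sum_{|S|>m}\hat h(S)^2\ge\operatorname{Var}h-2^m\nu(h)\\&\ge\tfrac12\mathbb P(h=1)-3\cdot2^m\,p\,M(h)^{1/20}.\end{aligned}\tag{5}$$

Let $D=\mathbb E|q-\mathbb Eq|$, and assume $D>\Lambda M(q)$, since otherwise we are done. Subtract a median from $q$, so that $D\le2\mathbb E|q|$. Replacing $q$ by $-q$ if necessary, we have $\mathbb Eq_+\ge D/4$. For $j\ge0$ define
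$$u_j=2^jD/16,\qquad h_j=\min\big(1,(q-u_j)_+/u_j\big),\qquad p_j=\mathbb P(q>u_j)\le\tfrac12.$$
Then $M(h_j)\le16/\Lambda$ and $\mathbb P(h_j=1)\ge p_{j+1}$.

The $h_j$ are nondecreasing functions of $q$, and $\sum_ju_jh_j=(q-u_0)_+$. Consequently $\sum_ju_j|h_j(y)-h_j(w)|\le|q(y)-q(w)|$, and
$$\Sigma:=\sum_ju_jp_j\ge\mathbb Eq_+-u_0\ge3u_0.$$

Choose the largest integer $m$ with $3\cdot2^m(16/\Lambda)^{1/20}\le\frac18$. If $\Lambda_0$ is large enough, then $m\ge c\log\Lambda\ge1$ for an absolute $c>0$. Sum (5) over the $h_j$ with weights $u_j$, using $\sum_ju_jp_{j+1}=(\Sigma-u_0p_0)/2$. This gives
$$\mathbb E|q(Y)-q(Y^\tau)|\ge\frac{\Sigma-u_0/2}4-\frac\Sigma8=\frac{\Sigma-u_0}8\ge\frac D{64}.$$
Since $\arccos(1-1/m)\le2/\sqrt m$, we conclude that $D\le128\,\sigma/\sqrt m$. ∎

## E Proof For Theorem 1

**Logit kernels.** First consider a generic logit kernel, with all quantities computed from its own marginals. Jensen's inequality, followed by resampling one coordinate at a time, gives
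$$D_{x,z_0}\le\mathbb E|q_x(Y)-q_x(Y^0)|\le\sum_i\mathbb E|\partial_iq_x|.$$
Lemma 4(1) now gives the first bound in (2). Lemma 4(2) at $\tau=0$ gives the second, because $19\pi/2<30$.

Lemma 4(1) also implies $\mathbb P(x)M(q_x)\le\sqrt{2J}$. For large $d$, Lemma 5 with $\Lambda=(\log d)^{1/4}$ yields
$$\mathbb P(x)D_{x,z_0}\le\max\Big((\log d)^{1/4}\sqrt{2J},\ \ 38\,C_1\sqrt{\frac{(R+1)J}{\log\log d}}\Big),$$
which proves (3). For the remaining $d\ge16$, (3) follows from (2) after enlarging $C$.

Both sides of (2) and (3) are continuous in the kernel. They therefore hold for every logit kernel and every outcome.

**Arbitrary data.** Let $Q^0$ generate the data. For $0<\varepsilon<1$, maximise $H(Z\mid X,Y)$ over all kernels with the same observed marginals as $(1-\varepsilon)Q^0+\varepsilon/|\mathcal Z|$. There is a strictly positive feasible kernel, and $-t\log t$ has infinite slope at zero, so the maximiser $Q_\varepsilon$ is strictly positive.

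Apart from normalisation, the constraints fix $\mathbb P(X=x,Z=z)$ and $\mathbb E[Y_i\mathbb I(Z=z)]$. The Lagrange equations therefore make $Q_\varepsilon$ a logit kernel. Any limit point as $\varepsilon\to0$ is compatible with the original data, and satisfies (2) and (3) by continuity. ∎

## F Proof For Theorem 2

### F.1 The mechanism in the two arms being compared

Choose disjoint blocks $B_1,\dots,B_L$ of sizes $n_\ell=4^{L+\ell}$. They fit because $\sum_\ell n_\ell<4^{2L+1}$. The remaining coordinates have no effect. Put $U_\ell=B_1\cup\dots\cup B_\ell$ and $T_\ell=\sum_{i\in B_\ell}Y_i$. We write $\mathbf 1_B\in\mathbb R^d$ for the indicator vector of $B$.

Let $\gamma=1-2^{-1/L}$, so that $\frac1{2L}\le\gamma<\frac1L$. Let $t_\ell$ be the least odd integer with $\pi_\ell:=\mathbb P(T_\ell>t_\ell)\le\gamma$. Then $t_\ell\ge1$. The variable $T_\ell$ is even and its atoms have mass at most $n_\ell^{-1/2}$, so
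$$0<\gamma-2^{-L-\ell}<\pi_\ell\le\gamma.$$

Define $g(Y)$ as the least $\ell$ with $T_\ell>t_\ell$, and set $g(Y)=0$ if there is none. Since $(1-\gamma)^L=\frac12$,
$$\tfrac12\le\mathbb P(g=0)=\prod_\ell(1-\pi_\ell)\le\tfrac12+2^{-L}.\tag{6}$$

Let $\beta_\ell=\mathbb E[n_\ell^{-1/2}T_\ell\,\mathbb I(T_\ell>t_\ell)]$. For every $\lambda>0$, Jensen's inequality gives
$$\pi_\ell\, e^{\lambda\beta_\ell/\pi_\ell}\le\mathbb Ee^{\lambda T_\ell/\sqrt{n_\ell}}\le e^{\lambda^2/2}.$$
Optimising over $\lambda$, we find
$$0<\beta_\ell\le\pi_\ell\sqrt{2\log(1/\pi_\ell)}\le\beta:=\frac{\sqrt{2\log L}}L.$$

By independence of the blocks and symmetry within them,
$$\mathbb E[Y\,\mathbb I(g=\ell)]=\alpha_\ell\mathbf 1_{B_\ell}+w_\ell,\qquad0<\alpha_\ell\le\beta n_\ell^{-1/2}.$$
Here $w_\ell$ is supported on the earlier blocks and has norm at most $\pi_\ell\beta$ on each. Similarly, $\mathbb E[Y\mathbb I(g=0)]$ has norm at most $\beta$ on each block. Thus
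$$\|w_\ell\|^2\le\beta^2/L,\qquad\|\mathbb E[Y\,\mathbb I(g=0)]\|^2\le L\beta^2.\tag{7}$$

### F.2 The full model

The outcomes are $0,1,\dots,L,\top,\bot$. The nonconstant arms are as follows.

| Arm | Probability | Outcome |
|---|---|---|
| $x$ and $x'$ | $\rho$ each | $g(Y)$ |
| $(\ell,+)$ for $1\le\ell\le L$ | $2\rho\,\alpha_\ell\,2^{\lvert U_\ell\rvert}$ | $\top$ if $Y\equiv1$ on $U_\ell$, otherwise $\ell$ |
| $(\ell,-)$ for $2\le\ell\le L$ | $2\rho\,\alpha_\ell\,2^{\lvert U_{\ell-1}\rvert}$ | $\bot$ if $Y\equiv-1$ on $U_{\ell-1}$, otherwise $\ell$ |

Since $\sum_\ell\alpha_\ell\le\frac14$, these arms have total probability at most $2\rho(1+2^{d-1})\le\frac12$.

The remaining probability goes to $L+3$ arms, each producing one constant outcome. The outcomes $0,\top,\bot$ receive a quarter of it each, and $1,\dots,L$ share the last quarter equally. Hence
$$\mathbb P(Z=z)\ge\tfrac18\quad(z=0,\top,\bot),\qquad\mathbb P(Z=\ell)\ge\tfrac1{8L}\quad(1\le\ell\le L).\tag{8}$$

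### F.3 The information is small

Define $v_z=\mathbb E[Y\,\mathbb I(Z=z)]/(2\rho)$. The constant arms contribute nothing to these vectors. Arm $(\ell,+)$ adds $\alpha_\ell\mathbf 1_{U_\ell}$ to $v_\top$ and subtracts it from $v_\ell$. Arm $(\ell,-)$ adds $\alpha_\ell\mathbf 1_{U_{\ell-1}}$ to $v_\ell$ and subtracts it from $v_\bot$. With $U_0=\emptyset$, we get
$$v_\ell=w_\ell+\alpha_\ell(\mathbf 1_{B_\ell}-\mathbf 1_{U_\ell}+\mathbf 1_{U_{\ell-1}})=w_\ell.$$

On block $B_j$, the entries of $v_\top$ equal $\sum_{\ell\ge j}\alpha_\ell\le2\beta n_j^{-1/2}$. Those of $v_\bot$ have absolute value $\sum_{\ell>j}\alpha_\ell\le\beta n_j^{-1/2}$. Thus $\|v_\top\|^2\le4L\beta^2$ and $\|v_\bot\|^2\le L\beta^2$. By (1), (7) and (8),
$$J\le4\rho^2\sum_z\frac{\|v_z\|^2}{\mathbb P(Z=z)}\le4\rho^2\big(48L\beta^2+8L\beta^2\big)=448\,\rho^2\,\frac{\log L}L.$$

### F.4 The model is identified

We verify the hypothesis of Lemma 2. With $b=4d$, set
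$$c_0=0,\qquad c_\ell=b^{-L-\ell}\mathbf 1_{B_\ell},\qquad c_\top=-c_\bot=\sum_{j=1}^Lb^{-j}\mathbf 1_{B_j}.$$

In arms $x$ and $x'$, choose the offsets so that outcome $0$ scores zero and outcome $\ell$ scores $b^{-L-\ell}(T_\ell-t_\ell)$. The integer $T_\ell-t_\ell$ is odd, and when positive it lies between $1$ and $d$. The first positive score therefore exceeds all others, and outcome $0$ wins if there is none. So the unique maximiser is $g(Y)$.

For the arms with two outcomes we use the following observation. Suppose $\min_{i\in U}|u_i|>\sum_{i\notin U}|u_i|$. Then $\langle u,y\rangle$ is strictly larger at every $y$ agreeing with the signs of $u$ on $U$ than at any other $y$. Some threshold thus separates these two sets strictly.

- For arm $(\ell,+)$, take $u=c_\top-c_\ell$. Its entries on $U_\ell$ are at least $b^{-\ell}/2$. The other absolute values sum to at most $db^{-\ell-1}=b^{-\ell}/4$.
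- For arm $(\ell,-)$, take $u=c_\bot-c_\ell$. Its entries on $U_{\ell-1}$ are at most $-b^{1-\ell}$. The other absolute values sum to at most $2db^{-\ell}=b^{1-\ell}/2$.

The constant arms satisfy the hypothesis trivially. Lemma 2 gives $Z_x=Z_{x'}=g(Y)$ in every compatible SCM, so $PNS=0$ for the outcome $z=0$. By (6), $LB_0=0$ and $UB_0\ge\frac12-2^{-L}$. ∎

## G Proof Of The Corollary

Lemma 1 gives
$$\rho\Delta\le\tfrac12\big(\mathbb P(x)D_{x,z}+\mathbb P(x')D_{x',z}\big).$$
Together with (2) and (3), this proves both upper bounds on $\kappa(d)$. It also proves the lower bound on $J$ when $\Delta\ge\frac14$.

For $d\ge4^5$, apply Theorem 2 with $L=\lfloor(\log_4d-1)/2\rfloor$. The instance has $\Delta\ge\frac14$ and $J=O(\rho^2\log\log d/\log d)$, which gives the two matching bounds. ∎
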